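# Safety Under Many Constraints: Sharp Joint Risk Bounds from a Log-Concave Reference Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the probability that a stochastic system under control barrier function constraints violates any one of many safety requirements in finite time, by comparing it with a reference system whose noise does not depend on the state. Our main result is a dimension-free inequality: if $X$ is dominated in the convex order by a log-concave vector $Y$, then $P(F(X)\ge s)\le e\,P(F(Y)\ge s)$ for every convex $F$ and every $s$, and $e$ is best possible. For sampled-data systems with convex monotone barrier conditions and noise dominated in this sense, the joint risk is therefore at most $e$ times that of the reference, for any horizon and any number of constraints. For diffusions, a pairwise condition on the noise gives the sharp factor $2$. Finally, we consider $N$ risk-aware barriers with a common margin when only the noise in each barrier and in their differences is bounded. At a small Gaussian reference risk $p$, the worst-case factor is then of order $\ln(2+\ln N/\ln(1/p))$, until the risk becomes of order one.

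## I. Introduction

An autonomous system rarely has only one way to fail. Control barrier functions (CBFs) handle this well in the deterministic setting, where each obstacle or road edge adds one linear constraint to a quadratic program [2]. Under noise, each constraint also adds some probability of failure, and the designer needs a bound on the probability that at least one fails.

Finite-horizon bounds for a single barrier have been derived from martingale inequalities [3]–[5] and from scalar comparison theorems [6]. Time-dependent certificates can be arbitrarily accurate [7], but must be synthesized over the state space of the given system. Black, Fainekos, Hoxha, Prokhorov and Panagou [1] proposed risk-aware CBFs (RA-CBFs). Their controller budgets the integrated drift of the barrier. Their analysis replaces the state-dependent noise by a dominating Brownian motion and reads off its level-crossing probability.

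This replacement is attractive because a reference noise can be evaluated offline, with all its correlations. In [1], however, it is made for one barrier at a time, and the eleven constraints of the highway example are assessed separately. Recent work likewise divides risk among constraints and sampling intervals [8]. Such a division can lose a factor as large as the number of events. In this paper, we determine what it costs to replace the noise in all constraints at once. Our contributions are as follows.

- We prove that convex domination by a log-concave vector implies domination of the tail of every convex function, up to the optimal factor $e$ and with no change of threshold (Theorem 1).
- We bound the joint risk by $e$ times the reference risk for sampled-data systems with convex monotone barrier conditions and log-concave reference noise (Theorem 2). For diffusions that satisfy a pairwise noise condition, the factor is $2$ (Theorem 3). Both constants are optimal.
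- We find the exact order of the loss for RA-CBFs with a common margin when the noise bound of [1] is known only for the barriers and their differences (Theorem 4). This also determines how far the Sudakov–Fernique inequality extends from expectations to tail probabilities.

The closest predecessors of Theorem 1 are Grünbaum's inequality [9], which is the case of a constant $X$, and the scalar tail comparison of Kemperman and Pinelis [10]. The latter needs a log-concave majorant of the tail of $F(Y)$, which can be far too large (Example 1). Our test functions are the rescaled constraints of [11], which are known to be exact under moment ambiguity [12]. Convex partitions and the duality in Theorem 1(ii) are familiar in information design [13], [14], and related decompositions of Gaussian vectors appear in [15]. Theorem 3 combines Hajek's averaging device [16] with Slepian's inequality [17] and the classical idea of equalizing variances [18, Ch. 3]. To our knowledge, the inequalities of Theorems 1(i) and 4 are new even for a Gaussian reference.

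## II. Preliminaries and Problem Formulation

We write $s_+=\max(s,0)$ and $y^*=\max_i y_i$. Inequalities between vectors hold componentwise. The standard normal tail is $Q(z)=\frac12(1-\operatorname{erf}(z/\sqrt2))$. Its hazard rate $-Q'/Q$ is increasing and lies between $z$ and $z+1/z$ for $z>0$. Hence, for $z\ge1$ and $s\ge0$,

$$
e^{-2z^2}\le Q(z)\le \tfrac12e^{-z^2/2},\qquad Q(z+s)\le e^{-zs}Q(z),\qquad Q(z-s)\le e^{2zs}Q(z),
\tag{1}
$$

and $Q(z)$ is within absolute constant factors of $e^{-z^2/2}/z$.

### A. Preliminaries

Consider the control-affine system

$$
dx_t=\big(f(x_t)+g(x_t)u_t\big)dt+\sigma(x_t)\,dw_t,
\tag{2}
$$

where $w$ is a standard Wiener process and $u$ is any causal input for which a solution exists on $[0,T]$. Twice continuously differentiable barriers $B=(B_1,\dots,B_N)$ define the safe set

$$
S=\{x: B_i(x)<1\text{ for all }i\}.
$$

We fix $x_0\in S$, let $\tau$ be the exit time from $S$, and call $\rho=P(\tau\le T)$ the *joint risk*. Put

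$$
\Gamma_i=\nabla B_i\cdot(f+gu)+\tfrac12\operatorname{Tr}(\sigma^\top\nabla^2B_i\,\sigma),\qquad
\ell_i=\sigma^\top\nabla B_i,\qquad
M_i(t)=\int_0^{t\wedge\tau}\ell_i(x_s)\cdot dw_s .
$$

**Definition 1.** Fix $\alpha_i,\beta_i\in\mathbb R$, margins $0<c_i\le1-B_i(x_0)$, and Lipschitz functions $\kappa_i$ with $\kappa_i(0)=0$. Introduce the integrator states

$$
\dot h_i=\beta_i-\alpha_i(B_i+h_i)-\Gamma_i,\qquad h_i(0)=1-c_i-B_i(x_0).
$$

A controller satisfies the *barrier constraints* if, before $\tau\wedge T$,

$$
\Gamma_i\le\beta_i-\alpha_i(B_i+h_i)+\kappa_i(h_i),\qquad i=1,\dots,N.
\tag{3}
$$

These constraints are linear in $u$. With $\alpha_i=\beta_i=0$ they are the RA-CBF conditions of [1]. With $\kappa_i(h)=\alpha_ih$ they are the stochastic CBF conditions of [4].

Condition (3) says $\dot h_i\ge-\kappa_i(h_i)$, so $h_i\ge0$. By Itô's formula, $b_i=B_i+h_i$ is thus an upper bound for $B_i$ that solves

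$$
db_i=(\beta_i-\alpha_ib_i)\,dt+dM_i,\qquad b_i(0)=1-c_i,
\tag{4}
$$

up to time $\tau$. We use (4) to define $b_i$ after $\tau$ as well.

If $N=1$, $\alpha=\beta=0$ and $\|\ell\|\le\eta$ on $S$, a time change and the reflection principle give the bound of [1]:

$$
\rho\le2Q\big(c/(\eta\sqrt T)\big).
\tag{5}
$$

In [1] it is printed with $T$ in place of $\sqrt T$. The case $M=\eta w$ shows that (5) is the correct scaling.

**Definition 2.** For integrable random vectors, $X$ is *dominated* by $Y$, written $X\preceq Y$, if $E\psi(X)\le E\psi(Y)$ for every convex Lipschitz $\psi$. This is the usual convex order.

A random vector is *log-concave* if it has a log-concave density on some affine subspace. Gaussian, exponential and Laplace laws are examples, as are uniform laws on convex bodies. The class is closed under affine maps, independent concatenation and conditioning on convex sets. A real log-concave variable has a log-concave survival function [19].

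### B. Problem Formulation

Two standard ways to treat many constraints are to add their risks and to merge them into one barrier by taking the maximum. Both can fail on the same instance.

**Example 1.** Let $G_0,\dots,G_m$ be independent standard normal variables. Fix $z\ge1$ and define $\mu$ by $mQ(\mu)=Q(z)$. Let the reference constraint values $Z$ consist of $m$ copies of $G_0-z$ together with $G_1-\mu,\dots,G_m-\mu$. The reference risk is $P(Z^*\ge0)\le2Q(z)$. We want to bound $P(X^*\ge0)$ knowing only that $X\preceq Z$.

Adding the individual risks gives at least $(m+1)Q(z)$. Merging gives $E\psi(Z^*)$ for a convex nondecreasing $\psi\ge0$ with $\psi(0)\ge1$. Any such $\psi$ is at least $(1+\lambda s)_+$ for some $\lambda\ge0$, and

$$
E(1+\lambda Z^*)_+\ge\max\Big\{\lambda E(G_0-z)_+,\ 1-\lambda\big(\mu-E\max_{j\ge1}G_j\big)_+\Big\}.
$$

Both $\mu$ and $E\max_{j\ge 1}G_j$ equal $\sqrt{2\ln m}+o(1)$. The best merged bound therefore tends to $1$ as $m\to\infty$, however small $Q(z)$ is.

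**Problem 1.** Suppose that a reference noise dominates the noise in the barriers. Find the smallest factor by which the reference risk must be multiplied to bound $\rho$, and decide when this factor is independent of the horizon and of $N$.

## III. Joint Risk Bounds

We give each constraint its own scale. For $\lambda\in[0,\infty)^N$, define

$$
\Psi_\lambda(y)=\max_i\,(1+\lambda_iy_i)_+ .
$$

This function is convex, nonnegative, and at least $1$ when $y^*\ge0$. We will see that optimal scales cut space into convex cells, each with its centroid on the boundary of its own constraint. The following form of Grünbaum's inequality [9] then applies cell by cell.

**Lemma 1.** If $\xi$ is real and log-concave, then $P(\xi\ge E\xi)\ge1/e$.

*Proof.* A constant $\xi$ is trivial. Otherwise its survival function $H$ is log-concave and $H(\xi)$ is uniform on $(0,1)$. Jensen's inequality gives $\ln H(E\xi)\ge E\ln H(\xi)=-1$. ∎

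**Lemma 2.** Let $Z$ be log-concave in $\mathbb R^N$, and let $0<\underline\lambda<\overline\lambda$. Then

$$
\min_{\lambda\in[\underline\lambda,\overline\lambda]^N}E\Psi_\lambda(Z)\le e\,P\big(Z^*\ge-1/\overline\lambda\big)+\underline\lambda\,E(Z^*)_+ .
\tag{6}
$$

In particular, $\inf_{\lambda>0}E\Psi_\lambda(Z)\le e\,P(Z^*\ge0)$.

*Proof.* First assume that $Z$ has a density on $\mathbb R^N$. Let $\lambda$ minimize the continuous function $J(\lambda)=E\Psi_\lambda(Z)$ over the box. The cells

$$
A_i=\{y:\ 1+\lambda_iy_i>0,\ \ \lambda_iy_i>\lambda_jy_j\text{ for all }j\ne i\}
$$

are convex and disjoint. For $y$ outside finitely many hyperplanes, $\Psi_\lambda(y)=\sum_i(1+\lambda_iy_i)1_{A_i}(y)$, and its derivative in $\lambda_i$ is $y_i1_{A_i}(y)$. The difference quotients are bounded by $|y_i|$. Dominated convergence gives

$$
J_i:=\frac{\partial J}{\partial\lambda_i}=E[Z_i;\,Z\in A_i],\qquad
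J(\lambda)=\sum_iP(Z\in A_i)+\sum_i\lambda_iJ_i .
$$

By optimality, $J_i\le0$ unless $\lambda_i=\underline\lambda$. Thus $\lambda_iJ_i\le\underline\lambda E[(Z^*)_+;\,Z\in A_i]$ for every $i$, and the second sum is at most $\underline\lambda E(Z^*)_+$.

For the first sum, consider a cell of positive probability. If $\lambda_i<\overline\lambda$, optimality gives $J_i\ge0$. Conditionally on $Z\in A_i$, the variable $Z_i$ is then log-concave with nonnegative mean, so Lemma 1 yields

$$
P(Z\in A_i)\le e\,P(Z\in A_i,\ Z_i\ge0).
$$

If $\lambda_i=\overline\lambda$, then $y_i>-1/\overline\lambda$ throughout $A_i$. In both cases,

$$
P(Z\in A_i)\le e\,P\big(Z\in A_i,\ Z^*\ge-1/\overline\lambda\big).
$$

Summing over the disjoint cells proves (6).

For general $Z$, apply this to $Z+\delta G$, where $G$ is an independent standard normal vector, and let $\delta\downarrow0$. The minimum and the expectation in (6) change by $O(\delta)$. The upper limit of the probabilities is at most $P(Z^*\ge-1/\overline\lambda)$, because the corresponding set is closed. The last claim follows on letting $\underline\lambda\downarrow0$ and $\overline\lambda\uparrow\infty$. ∎

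We now state the main result. Martingales are indexed by a finite set of times or have right-continuous paths. A single random vector is the case $T=0$.

**Theorem 1.** Let $Y$ be log-concave in $\mathbb R^d$, let $F:\mathbb R^d\to\mathbb R$ be convex, and let $s\in\mathbb R$.

(i) Every martingale $(X_t)_{t\le T}$ with $X_T\preceq Y$ satisfies

$$
P\Big(\sup_{t\le T}F(X_t)\ge s\Big)\le e\,P\big(F(Y)\ge s\big).
\tag{7}
$$

(ii) If $F=\max_{i\le N}F_i$ with $F_i$ affine, and $Z_i=F_i(Y)-s$, then

$$
\max_{X\preceq Y}P\big(F(X)\ge s\big)=\inf_{\lambda\ge0}E\Psi_\lambda(Z).
\tag{8}
$$

(iii) For every $p\in(0,1/e]$ there is an instance with $P(F(Y)\ge s)=p$ and equality in (7).

*Proof.* (i) First let $F$ be as in (ii). The process $\Psi_\lambda\big((F_i(X_t)-s)_i\big)$ is a nonnegative submartingale, and its supremum is at least $1$ on the event in (7). Doob's inequality and $X_T\preceq Y$ bound the probability of that event by $E\Psi_\lambda(Z)$. Lemma 2 gives (7).

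A general $F$ is the supremum of a sequence of affine functions $F_i$. For $s'<s$, the event in (7) lies in the increasing union over $N$ of the events $\{\sup_t\max_{i\le N}F_i(X_t)\ge s'\}$. Each has probability at most $e\,P(F(Y)\ge s')$. Let $s'\uparrow s$.

(ii) We have just shown that the left side of (8) is at most the right side. For the converse, let $\Pi$ be the set of measurable $\pi=(\pi_1,\dots,\pi_N)$ with $\pi_i\ge0$ and $\sum_i\pi_i\le1$. It is convex and weak-* compact in $L^\infty$ of the law of $Y$, and

$$
E\Psi_\lambda(Z)=\max_{\pi\in\Pi}\sum_iE\big[\pi_i(Y)(1+\lambda_iZ_i)\big].
$$

The sum is affine and continuous in each of $\pi$ and $\lambda$. The minimax theorem therefore lets us exchange $\inf_\lambda$ and $\max_\pi$. We obtain $\pi\in\Pi$ such that $E[\pi_i(Y)Z_i]\ge0$ for all $i$ and $\sum_iE\pi_i(Y)$ equals the right side of (8).

Draw a label $I\in\{0,\dots,N\}$ with $P(I=i\mid Y)=\pi_i(Y)$ for $i\ge1$, and put $X=E[Y\mid I]$. Jensen's inequality gives $X\preceq Y$. Moreover $F_i(X)\ge s$ almost surely on $\{I=i\}$ for each $i\ge1$, which proves (8).

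(iii) Let $Y$ be standard exponential, $F(y)=y$ and $s=\ln(1/p)\ge1$. Let $X$ be the conditional expectation of $Y$ given whether $Y\ge s-1$. Then $X=s$ on that event, which has probability $ep$. ∎

**Remark 1.** Some assumption on $Y$ is needed. If $Y$ is Bernoulli with mean $\varepsilon$, $F(y)=y$ and $X=s=\varepsilon$, the ratio of the two probabilities in (7) is $1/\varepsilon$. In Example 1, Theorem 1 gives the bound $2eQ(z)$ for every $m$.

**Remark 2.** Lemma 2 also bounds the conservatism of the scaled conditional value-at-risk approximation of joint chance constraints [11]. Recall that $\mathrm{CVaR}_\varepsilon(\xi)=\inf_s\{s+\varepsilon^{-1}E(\xi-s)_+\}$. If $Z$ is log-concave and $P(Z^*\ge0)<\varepsilon/e$, the choice $s=-1$ shows that $\mathrm{CVaR}_\varepsilon(\max_i\lambda_iZ_i)<0$ for some $\lambda>0$. With optimal scales, the approximation thus loses at most a factor $e$ in risk.

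We apply Theorem 1 first to sampled-data systems, whose noise need not be Gaussian. Let $x_0,\dots,x_K$ be any controlled process adapted to a filtration $(\mathcal F_k)$, with $B(x_k)$ integrable. Let $\tau$ be its exit time from $S$, and put $\rho=P(\tau\le K)$. The noise in the barriers is

$$
\xi_{k+1}=\big(B(x_{k+1})-E[B(x_{k+1})\mid\mathcal F_k]\big)1_{\{k<\tau\}}.
$$

Choose maps $\phi_k:\mathbb R^N\to\mathbb R^N$ and a deterministic $b_0$ with $B(x_0)\le b_0<1$. The analogue of Definition 1 is

$$
b_{k+1}=\phi_k(b_k)+\xi_{k+1},\qquad E[B(x_{k+1})\mid\mathcal F_k]\le\phi_k(b_k)\quad\text{for }k<\tau.
\tag{9}
$$

When $\phi_k$ is the identity, (9) is a budget on accumulated drift, as in [1]. For nondecreasing $\phi_k$, it is implied by the memoryless condition $E[B(x_{k+1})\mid\mathcal F_k]\le\phi_k(B(x_k))$.

**Theorem 2.** Suppose that (9) holds and that every component of every $\phi_k$ is convex and nondecreasing. Let $Y_1,\dots,Y_K$ be independent, centered, log-concave vectors such that the conditional law of $\xi_{k+1}$ given $\mathcal F_k$ is almost surely dominated by $Y_{k+1}$. Define

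$$
\bar b_0=b_0,\qquad \bar b_{k+1}=\phi_k(\bar b_k)+Y_{k+1},\qquad \rho_{\rm ref}=P\Big(\max_{k\le K}\bar b_k^{\,*}\ge1\Big).
$$

Then

$$
\rho\le e\,\rho_{\rm ref}.
$$

For every such reference, some system satisfying the hypotheses has $\rho=\rho_{\rm ref}$. The universal constant $e$ cannot be reduced.

*Proof.* By (9), $B(x_k)\le b_k$ for $k\le\tau$. Let $F(y_1,\dots,y_K)$ be the largest coordinate reached by the recursion when it is driven by $y_1,\dots,y_K$. A convex nondecreasing function of convex functions is convex, so $F$ is convex by induction. Moreover $\{\tau\le K\}\subset\{F(\xi_1,\dots,\xi_K)\ge1\}$.

For a convex Lipschitz $\psi$, put

$$
\psi_k(y_1,\dots,y_k)=E\psi(y_1,\dots,y_k,Y_{k+1},\dots,Y_K).
$$

Each $\psi_k$ is convex and Lipschitz. Conditional domination gives

$$
E[\psi_{k+1}(\xi_1,\dots,\xi_{k+1})\mid\mathcal F_k]\le\psi_k(\xi_1,\dots,\xi_k).
$$

Iterating shows that $(\xi_1,\dots,\xi_K)\preceq(Y_1,\dots,Y_K)$. The latter vector is log-concave, so Theorem 1 gives the bound.

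The system $x_k=\bar b_k$ with $B(x)=x$ has risk $\rho_{\rm ref}$. For optimality of $e$, take $N=K=1$ and the pair $(X,Y)$ from the proof of Theorem 1(iii) with $s>1$. Let $B$ and $\phi_0$ be the identity, $x_0=b_0=2-s$, $x_1=x_0+X-1$ and $Y_1=Y-1$. Then $\rho=e\rho_{\rm ref}$. ∎

Thus no bound valid under these hypotheses can improve on Theorem 2 by more than a factor $e$, for any reference, horizon or number of constraints.

We return to the diffusion (2), for which more can be said by using its covariance rate. We need the standard interpolation identity behind Gaussian comparison theorems.

**Lemma 3.** Let $X$ be a continuous vector martingale with $X_0=0$ and bounded covariance rate $C_t$. Let $Y$ be a continuous Gaussian martingale with $Y_0=0$ and deterministic, bounded, piecewise continuous covariance rate $\bar C_t$. For smooth $\psi$ with bounded derivatives, put $V(t,y)=E\psi(y+Y_T-Y_t)$. Then

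$$
E\psi(X_T)-E\psi(Y_T)=\frac12E\int_0^T\operatorname{Tr}\big[(C_t-\bar C_t)\nabla^2V(t,X_t)\big]dt .
$$

*Proof.* We have $\partial_tV+\frac12\operatorname{Tr}(\bar C_t\nabla^2V)=0$. Apply Itô's formula to $V(t,X_t)$ and take expectations. ∎

The reference is now given by vectors $a_1,\dots,a_N$ and a standard Wiener process $\bar w$. Let $\bar b_i$ solve (4) with $a_i\cdot\bar w$ in place of $M_i$, and put $\rho_{\rm ref}=P(\max_{t\le T}\bar b(t)^*\ge1)$.

**Theorem 3.** Suppose that the controller satisfies (3), and that

$$
\|\mu\ell_i(x)-\nu\ell_j(x)\|\le\|\mu a_i-\nu a_j\|\qquad\text{for all }x\in S,\ i,j,\ \text{and }\mu,\nu\ge0.
\tag{10}
$$

Then $\rho\le2\rho_{\rm ref}$. If all $\alpha_i$ and $\beta_i$ vanish, then moreover

$$
\rho\le2P\big(a_i\cdot\bar w_T\ge c_i\text{ for some }i\big).
\tag{11}
$$

The constant $2$ is optimal in both bounds.

*Proof.* Set $\ell_i=0$ after $\tau$, which preserves (10). Taking $\nu=0$ shows that $\zeta_i=(\|a_i\|^2-\|\ell_i\|^2)^{1/2}$ is real. Squaring (10) gives

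$$
2\mu\nu(a_i\cdot a_j-\ell_i\cdot\ell_j)\le\mu^2\zeta_i^2+\nu^2\zeta_j^2 .
$$

Optimizing over $\mu/\nu$ yields $\ell_i\cdot\ell_j+\zeta_i\zeta_j\ge a_i\cdot a_j$, with equality when $i=j$.

Let $w'$ be an independent scalar Wiener process, put $M_i^\pm=M_i\pm\int\zeta_i\,dw'$, and let $b^\pm$ solve (4) with noise $M^\pm$. For deterministic functions $m_i$,

$$
b_i^\pm(t)=m_i(t)+\int_0^Tk_{i,t}(r)\,dM_i^\pm(r),\qquad k_{i,t}(r)=e^{-\alpha_i(t-r)}1_{\{r\le t\}}\ge0 .
$$

Fix finitely many pairs $(i,t)$. The covariance rate of the martingales $\int k_{i,t}\,dM_i^\pm$ has the same diagonal as that of their reference counterparts, and its other entries are at least as large.

Apply Lemma 3 with $\psi(y)=\prod_{(i,t)}\chi(m_i(t)+y_{i,t})$, where $\chi$ is a smooth nonincreasing cutoff with values in $[0,1]$. The mixed second derivatives of $\psi$, and hence of $V$, are nonnegative. Letting $\chi$ tend to $1_{(-\infty,s)}$ gives, for every $s$,

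$$
P\Big(\max_{(i,t)}b_i^\pm(t)\ge s\Big)\le P\Big(\max_{(i,t)}\bar b_i(t)\ge s\Big).
\tag{12}
$$

Let the times fill a dense subset of $[0,T]$, and then let $s\uparrow1$. Each of $b^+$ and $b^-$ reaches $1$ in some coordinate with probability at most $\rho_{\rm ref}$. Since $b=(b^++b^-)/2$, failure forces one of them to do so. Hence $\rho\le2\rho_{\rm ref}$.

If $\alpha_i=\beta_i=0$, then $b$ is constant after $\tau$, so failure implies $b(T)^*\ge1$. Using (12) at time $T$ alone proves (11). Equality holds in (11) for a single Brownian barrier.

For optimality of the first bound, take $N=T=\|a_1\|=1$, $\alpha=0$ and $z,\beta>0$. Start $dx^1=dt$, $dx^2=\sigma(x^2)dw$ at the origin, and let

$$
B=1-z-\beta(1-x^1)+x^2,\qquad c=z+\beta .
$$

Choose a smooth $\sigma$ with values in $[0,1]$, equal to $1$ below $z+\varepsilon$ and to $0$ above $z+\varepsilon+\varepsilon^2$. Then (3) holds with $h\equiv0$. The process $x^2$ reaches $z+\varepsilon$ by time $1$ with probability $2Q(z+\varepsilon)$. By optional stopping, it then returns to $z$ with probability at most $\varepsilon$. Thus $\rho\ge2(1-\varepsilon)Q(z+\varepsilon)$, whereas

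$$
\rho_{\rm ref}=P\big(\bar w_t\ge z+\beta(1-t)\text{ for some }t\le1\big)\to Q(z)\quad\text{as }\beta\to\infty .
$$

Let $\varepsilon\downarrow0$. ∎

**Remark 3.** For $N=1$, (11) is (5). Condition (10) holds whenever the matrix $[a_i\cdot a_j-\ell_i\cdot\ell_j]$ is positive semidefinite on $S$, but it is weaker and involves only two barriers at a time.

A still weaker requirement is to compute the noise bound $\eta$ of [1] only for each $B_i$ and each difference $B_i-B_j$:

$$
\|\ell_i(x)\|\le\|a_i\|,\qquad\|\ell_i(x)-\ell_j(x)\|\le\|a_i-a_j\|\qquad\text{for all }x\in S.
\tag{13}
$$

This is the hypothesis of the Sudakov–Fernique inequality [18, Ch. 3], with the origin included among the indices. That inequality compares expected maxima. Lemma 2 lets us compare tail probabilities.

**Theorem 4.** Suppose that the controller satisfies (3) with $\alpha_i=\beta_i=0$ and a common margin $c_i=c$, and that (13) holds. Put $Y_i=a_i\cdot\bar w_T$ and $p=P(Y^*\ge c)$.

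(i) If $p=Q(z)$ with $1\le z<\infty$, then

$$
\rho\le22\,p\,\Big\lceil\ln\Big(16+\frac{8\ln N}{z^2}\Big)\Big\rceil .
\tag{14}
$$

(ii) There is an absolute constant $c_0>0$ with the following property. For every $z\ge1$ and $N\ge1$, some such system with constant coefficients and $N$ linear barriers has $Q(z)\le p\le2Q(z)$ and

$$
\rho\ge c_0\min\Big\{1,\ p\ln\Big(2+\frac{\ln N}{z^2}\Big)\Big\}.
\tag{15}
$$

*Proof of (i).* We show that the scales in Lemma 2 can be confined to a short range, and then group constraints of similar scale.

*Step 1: comparison at one scale.* For every nonempty index set $I$ and every $s$,

$$
E\max_{i\in I}(M_i(T)-s)_+\le E\max_{i\in I}(Y_i-s)_+ .
\tag{16}
$$

Indeed, use the smoothing $\psi(y)=\theta^{-1}\ln\big(1+\sum_{i\in I}e^{\theta(y_i-s)}\big)$, as in [20]. Its Hessian is a nonnegative combination of the matrices $\mathbf e_i\mathbf e_i^\top$ and $(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top$, where the $\mathbf e_i$ are coordinate vectors. The same is then true of $\nabla^2V$. By (13), the integrand in Lemma 3 is nonpositive. Let $\theta\to\infty$.

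*Step 2: the mean overshoot.* Ignoring identically zero coordinates, write $Y_i=\omega_i\,v_i\cdot G$, with $\omega_i>0$, unit vectors $v_i$ and a standard normal vector $G$. Since $Q(c/\omega^*)\le p$, we have $\omega^*\le c/z$.

The Gaussian isoperimetric inequality says that the $r$-neighborhood of a set of measure $1-Q(z)$ has measure at least $1-Q(z+r)$ [18, Ch. 1]. As $Y^*$ is an $\omega^*$-Lipschitz function of $G$, for $s\ge0$ we get

$$
P(Y^*\ge c+s)\le Q(z+s/\omega^*)\le p\,e^{-zs/\omega^*}.
$$

Integration gives

$$
E(Y^*-c)_+\le pc/z^2 .
\tag{17}
$$

*Step 3: a slightly lower threshold.* Put $R=\sqrt{2\ln(N/p)}$, so that $R^2\ge\max(2,z^2)$. We claim that

$$
P\Big(Y^*\ge c-\frac{c}{4R^2}\Big)\le\frac52\,p .
\tag{18}
$$

We argue facet by facet, in the manner of [21]. Let $\delta=1/(2R)$ and $D_i=v_i\cdot G-c/\omega_i$. Let $E_i$ be the set of values of $G$ for which $i$ is the smallest index maximizing $D_j$, $D_i\ge-\delta$, and $v_i\cdot G\le R$.

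Translation by $\delta v_i$ raises $D_i$ by $\delta$ and every other $D_j$ by at most $\delta$. The sets $E_i+\delta v_i$ are therefore disjoint subsets of $\{Y^*\ge c\}$. On $E_i$, this translation reduces the Gaussian density by a factor of at most $e^{\delta R+\delta^2/2}<2$. Hence $\sum_iP(G\in E_i)\le2p$.

Now suppose that $Y_j\ge c-c/(4R^2)$ for some $j$, and that $v_i\cdot G\le R$ for all $i$. Then $\omega_jR\ge c/2$, so $D_j\ge-c/(4R^2\omega_j)\ge-\delta$, and $G$ lies in some $E_i$. The probability that some $v_i\cdot G$ exceeds $R$ is at most $NQ(R)\le p/2$. This proves (18).

*Step 4: grouping.* Apply Lemma 2 to $Z_i=Y_i-c$ with $\underline\lambda=z^2/c$ and $\overline\lambda=4R^2/c$. By (17) and (18), some $\lambda$ in the box satisfies

$$
E\Psi_\lambda(Z)\le(\tfrac52e+1)p\le8p .
$$

Partition the indices into at most $\lceil\ln(\overline\lambda/\underline\lambda)\rceil$ groups, such that within each group $I$ all $\lambda_i$ lie in one interval $[\theta/e,\theta]$. For these indices, $(1+\theta y)_+\le e(1+\lambda_iy)_+$ for every real $y$. By Markov's inequality and (16),

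$$
P\Big(\max_{i\in I}M_i(T)\ge c\Big)\le E\max_{i\in I}(1+\theta Z_i)_+\le e\,E\Psi_\lambda(Z)\le22p .
$$

Failure implies $M(T)^*\ge c$. Sum over the groups, and note that (1) gives $\overline\lambda/\underline\lambda\le16+8z^{-2}\ln N$. ∎

*Proof of (ii).* Take $c=T=1$, and let $C_0$ be a large absolute constant. If $\ln N\le C_0z^2$, then $N$ copies of one Brownian barrier with $\|\ell\|=\|a\|=1/z$ suffice.

Otherwise, put $m=\lfloor\sqrt N\rfloor$ and define $\mu$ by $mQ(\mu)=1$. By (1), $\frac12\ln m\le\mu^2\le2\ln m$. Let $L=\lfloor\log_2(\mu^2/(4z^2))\rfloor$. For $C_0$ large, $1\le L\le m$, and $L$ is at least an absolute constant times $\ln(2+z^{-2}\ln N)$. For $0\le k<L$, put $t_k=2^{-k}$, so that $t_k\ge4z^2/\mu^2$.

Let $G_0,\dots,G_m$ be independent standard normal variables. Independently, let $(U_k)$ be centered Gaussian with covariance $r^{|k-l|}$, where $r=e^{-1/z^2}$. With $\hat z=\sqrt{z^2+4}$, define for $1\le j\le m$

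$$
Y_{kj}=\frac{t_kG_0}{z}+\frac{(1-t_k)G_j}{\mu},\qquad
X_{kj}=\frac{t_kU_k}{\hat z}+\frac{(1-t_k)G_j}{\mu}.
$$

Let the state be a driftless Brownian motion started at $0$ whose law at time $1$ is that of $X$, and let the barriers be its coordinates. Then (3) holds with $h\equiv0$. There are $Lm\le N$ barriers, and we repeat one to obtain exactly $N$.

*Condition (13).* Clearly $\operatorname{Var}X_{kj}\le\operatorname{Var}Y_{kj}$. Also,

$$
E(t_kU_k-t_{k+1}U_{k+1})^2=t_{k+1}^2\big(1+4(1-r)\big)\le(t_k-t_{k+1})^2\,\hat z^2/z^2 .
$$

The triangle inequality in $L^2$ extends this bound to all pairs $k,l$. The remaining terms of $X$ and $Y$ coincide and are independent of the first terms. Hence (13) holds with reference $Y$.

*The reference risk.* The index $k=0$ gives $p\ge Q(z)$. Put $D=(\max_{j\ge1}G_j-\mu)_+$. By (1), $P(D>s)\le e^{-\mu s}$ for $s\ge0$. If $Y_{kj}\ge1$, then

$$
G_0\ge z-\frac{zD}{\mu t_k}\ge z-\frac{\mu D}{4z}.
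$$

Independence and (1) give $p\le Q(z)\,Ee^{\mu D/2}\le2Q(z)$.

*The true risk.* Let $W$ count the indices $k$ with $U_k\ge\hat z$. The system fails if $W>0$ and $\max_{j\ge1}G_j\ge\mu$. Hence $\rho\ge(1-1/e)P(W>0)$. Moreover, $EW=LQ(\hat z)$ is at least an absolute constant times $LQ(z)$.

By Plackett's formula [22], the covariance of the $k$th and $l$th indicators is

$$
\int_0^{r^{|k-l|}}\frac{e^{-\hat z^2/(1+s)}}{2\pi\sqrt{1-s^2}}\,ds .
$$

At most $z^2\ln(1/s)$ positive lags satisfy $r^{|k-l|}\ge s$, and $\frac1{1+s}\ge\frac12+\frac{1-s}4$ on $[0,1]$. Therefore

$$
\operatorname{Var}W\le EW+Lz^2e^{-\hat z^2/2}\int_0^1\frac{\ln(1/s)}{\sqrt{1-s}}\,e^{-\hat z^2(1-s)/4}\,ds .
$$

The integral over $[0,\frac12]$ is $O(e^{-\hat z^2/8})$. On $[\frac12,1]$ we have $\ln(1/s)\le2(1-s)$, so that part is $O(\hat z^{-3})$. Thus $\operatorname{Var}W\le C\,EW$ for an absolute constant $C$. The Cauchy–Schwarz inequality gives $P(W>0)\ge EW/(EW+C)$, which proves (15). ∎

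**Remark 4.** Since $z^2$ is of order $\ln(1/p)$, the factor in (14) is bounded whenever $N$ is at most a fixed power of $1/p$. For fixed $p$, the worst-case factor grows like $\ln\ln N$ until the risk is of order one. In particular, (10) cannot be replaced by (13) in (11), even with a larger universal constant.

## IV. Case Studies

The following examples are analytical. Each assumes a controller that satisfies the stated barrier constraints.

### A. A Robot Near a Point Cloud

A robot $dx_t=u_t\,dt+\sigma(x_t)\,dw_t$, with $\|\sigma(x)\|\le\bar\sigma$ in operator norm, must keep a distance greater than $r_0$ from scanned points $o_1,\dots,o_N$. Take $B_i=1+r_0-\|x-o_i\|$, smoothed near $o_i$, and impose RA-CBF constraints with a common margin $c$.

Let $n_i$ be the unit vector from $o_i$ to $x$, so that $\ell_i=-\sigma^\top n_i$. Projection onto a ball is nonexpansive, so $\|n_i-n_{i+1}\|\le\|o_i-o_{i+1}\|/r_0$ on $S$. If consecutive points are within $2r_0$ of each other, the angle between $n_i$ and $n_{i+1}$ is at most

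$$
\vartheta_i=2\arcsin\big(\|o_i-o_{i+1}\|/(2r_0)\big).
$$

Suppose that $\Theta=\sum_i\vartheta_i\le\pi$. Place vectors $a_i$ of length $\bar\sigma$ in a plane, with successive angles $\vartheta_i$. The angle between $n_i$ and $n_j$ is at most that between $a_i$ and $a_j$, so (10) holds. Filling in the arc of directions and integrating in polar coordinates, we obtain from (11)

$$
\rho\le2Q(z)+\frac{\Theta}{\pi}e^{-z^2/2},\qquad z=\frac{c}{\bar\sigma\sqrt T}.
$$

For $N=1000$, $\Theta=\pi/2$ and $z=4$, this is below $2.4\times10^{-4}$. Adding the single-barrier bounds (5) for the same controller gives about $6.3\times10^{-2}$.

### B. Bounded Noise of Unknown Law

Consider $x_{k+1}=f(x_k,u_k)+w_{k+1}$ with affine barriers $B(x)=Hx+B^0$. Suppose that, given the past, the components of $w_{k+1}$ are independent, symmetric, unimodal and supported in $[-1,1]$. Their laws may depend arbitrarily on earlier states and inputs.

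Each component is conditionally a mixture of uniform laws on intervals $[-\gamma,\gamma]$ with $\gamma\le1$. It is therefore dominated by the uniform law on $[-1,1]$. Replacing one component at a time shows that $w_{k+1}$ is conditionally dominated by a uniform vector $\bar w_{k+1}$ on the cube.

Let the controller enforce $B(f(x_k,u_k))\le AB(x_k)+\beta$, where $A$ has nonnegative entries. By Theorem 2, the joint risk over any horizon is at most $e$ times that of

$$
\bar b_{k+1}=A\bar b_k+\beta+H\bar w_{k+1},\qquad \bar b_0=B(x_0).
$$

One offline evaluation of this linear recursion thus covers all such dynamics, controllers and noise laws. The uniformity principle of Barmish and Lagoa [23] gives a comparison without loss when all noise variables are independent and the set of safe noise sequences is convex and symmetric. At the price of a factor $e$, we need neither symmetry of that set nor independence over time.

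## V. Conclusion

We determined the cost of replacing state-dependent noise by a reference noise in many barrier constraints at once. The optimal factor is $e$ under convex domination by a log-concave reference, and $2$ for diffusions under the pairwise condition (10). For RA-CBFs with a common margin under the weaker condition (13), it is doubly logarithmic in the number of constraints.

These bounds are tight over the class of systems that share a reference. An individual closed loop may be much safer if its noise is far below the reference. As in [1], feasibility of the barrier constraints is a hypothesis. Open questions include how to choose the best reference for a given system and how to treat measurement noise.
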